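# Optimal Rates for Local Updates under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed convex optimization with $M$ workers, $R$ communication rounds and $K$ stochastic gradients per worker per round, when the noise has only a bounded $\alpha$-th moment. We first find the smallest clipping term that can appear in the guarantee of Cheng and Glasgow for clipped *Local* SGD with momentum. It is $(KR)^{-(1-1/\alpha)}$, whatever the number of workers. For $\alpha\le2$, that method therefore has no worst-case parallel speedup under generalized smoothness. We then determine the minimax rate over all algorithms for $1<\alpha\le 2$, up to logarithmic factors. With finite variance, it is known that either a minibatch method or a single worker is optimal. We show that this fails for every $\alpha<2$: a local method with two clipping levels beats both by a factor as large as $R^{1/\alpha-1/2}$, and no algorithm does better.

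## 1 Introduction

When communication is expensive, workers commonly take many steps between synchronizations. Consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],$$
where each of $M$ workers draws $K$ stochastic gradients from the same distribution in each of $R$ rounds.

Cheng and Glasgow (2025) analyze local updates under two assumptions motivated by language models. The noise has only an $\alpha$-th moment, of scale $\sigma$. The objective is $L$-smooth only on a ball whose radius is comparable to the initial distance $D$ from a minimizer. Write
$$\varepsilon_M:=\frac{\sigma D}{(MKR)^{1-1/\alpha}} .$$
For convex $f$ and $\alpha\ge4$, their Theorem 2 bounds the error of clipped *Local* SGD with momentum (*Local* SGDM) by
$$\tilde{\mathcal O}\Big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}+(LD^2)^{\frac{\alpha-1}{3\alpha-1}}\,\varepsilon_1^{\frac{2\alpha}{3\alpha-1}}\Big).\tag{1.1}$$
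The last term comes from clipping and does not decrease with $M$. They remark that smaller $\alpha$ can be handled by further computation. We ask whether this term is necessary, and what local updates can achieve when $\alpha$ is small.

- In Theorems 1 and 2, we show that the clipping term can be lowered to $\varepsilon_1$ and no further. The lower bound holds for every learning rate, threshold and number of workers. For $\alpha\le2$, it is the statistical rate of a single worker.
- In Theorems 3 and 4, we show that for $1<\alpha\le2$ the minimax error is, up to logarithmic factors,
$$\mathcal E:=\frac{LD^2}{K^2R^2}+\min\{LD^2,\varepsilon_M\}+\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{K^{1-1/\alpha}\sqrt R}\Big\}.\tag{1.2}$$

It follows that **under infinite variance, local updates can beat all minibatch methods and all single-worker methods at once**, including accelerated ones.

The main new idea is to **clip each gradient at two levels**. A low level steers the worker's trajectory, and a high level is used for what it reports to the server. We prove that the bias of the low level then enters the analysis quadratically, as a variance would.

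### 1.1 Organization

Section 2 reviews earlier work and Section 3 gives the setup. Section 4 states the results and Section 5 explains the ideas. Complete proofs are in the appendices.

### 1.2 Notation

We write $T=KR$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E_m$ or a bar for the average over workers. The operator $\mathbf{clip}(\cdot,\rho)$ truncates coordinate $i$ to $[-\rho_i,\rho_i]$, where $\rho$ is a vector or a common scalar. The letters $c,C$ denote positive absolute constants unless stated otherwise. For a failure probability $\delta\in(0,1)$, let $\ell=\lceil\log(16MKR/\delta)\rceil$. The symbols $\tilde{\mathcal O},\tilde\Omega$ hide powers of $\ell$.

## 2 Related Work

**Limits of local updates.** Under bounded variance and global smoothness, the first three terms of (1.1) are due to Khaled et al. (2020) and Woodworth et al. (2020). Glasgow et al. (2022) proved a sharp lower bound for *Local* SGD. The closest work to ours is Woodworth et al. (2021), who established (1.2) for $\alpha=2$. They concluded that the better of accelerated minibatch SGD and single-worker accelerated SGD is optimal. Our Theorem 3 follows their use of a rarely informative oracle (see also Arjevani et al., 2023). We apply it to a smoothed version of the function of Nemirovski (1994), as in Diakonikolas and Guzmán (2019).

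**Heavy-tailed noise and clipping.** For $\alpha\le2$, the sequential rate $\varepsilon_1$ goes back to Nemirovski and Yudin (1983). Sadiev et al. (2023) attain it with acceleration, in high probability, under assumptions on a ball. Gorbunov et al. (2024) treat distributed methods without local steps, and Armacki et al. (2026) treat decentralized SGD. Yang et al. (2022) and Lee et al. (2025) analyze clipped local methods under global smoothness. We know of no earlier guarantee under this noise model that beats both baselines. Nekrasova et al. (2026) lower bound the error floor of sequential clipped SGD at a fixed threshold. That floor vanishes as the threshold grows, whereas Theorem 1 is uniform in the threshold.

**Algorithmic ingredients.** Our workers run accelerated dual averaging (Xiao, 2010; see also Lan, 2012). Our server runs an accelerated inexact proximal scheme (Güler, 1992; Monteiro and Svaiter, 2013). Clipping around a reference vector appears in Karimireddy et al. (2021). Compensating for clipping by error feedback appears in Khirirat et al. (2023).

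## 3 Problem Setup

A *distributed algorithm* lets each worker make $K$ sequential oracle calls per round. A call at $x$ returns $\nabla F(x;\xi)$ for a fresh sample $\xi$. Query points may depend on shared randomness, on all answers from earlier rounds, and on the worker's own answers in the current round. The algorithm is *minibatch* if all query points of a round are fixed when the round starts. It is *single-worker* if it uses one worker.

In *Local* SGDM, each worker starts from $x=x_0$, $u=0$ and repeats
$$u\leftarrow\beta_1u+(1-\beta_1)\psi(\nabla F(x;\xi)),\qquad x\leftarrow x-\eta u .$$
Both $x$ and $u$ are averaged every $K$ steps. Cheng and Glasgow take $\psi=\mathbf{clip}(\cdot,\rho)$. Our lower bound allows any *admissible* $\psi$: odd, nondecreasing, and with $\psi(s)/s$ nonincreasing on $s>0$. This includes clipping, the identity and the sign. With $z=x-\eta\beta_1u/(1-\beta_1)$, a step reads
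$$z\leftarrow z-\eta\psi(\nabla F(x;\xi)),\qquad x\leftarrow\beta_1x+(1-\beta_1)z.\tag{3.1}$$
The output in (1.1) is $\hat x=\frac1T\sum_{t<T}\bar z_t$.

Our algorithm uses the following estimator, where $\boldsymbol\sigma$ is the vector in Assumption 3. Make $2\ell+2$ calls at $x$. Let $\hat\mu$ be the coordinate-wise median of the first $2\ell+1$ answers, and let $g$ be the last answer. For $n\ge1$, define
$$g^{[n]}(x)=\hat\mu+\mathbf{clip}\big(g-\hat\mu,\ n^{1/\alpha}\boldsymbol\sigma\big).$$

> **Algorithm 1: Two-level local clipping**
>
> Given $\gamma>0$, set $J=\lfloor K/(2\ell+2)\rfloor$, $w_k=\frac{2k}{J(J+1)}$, $W_k=\sum_{j\le k}w_j$, $a_r=\frac{\gamma r}{32}$, $A_r=\sum_{i\le r}a_i$ and $X_0=Z_0=x_0$.
>
> For $r=1,\dots,R$:
>
> 1. Broadcast $y_r=(A_{r-1}X_{r-1}+a_rZ_{r-1})/A_r$.
> 2. Each worker sets $v_0=z_0=y_r$ and computes, for $k=1,\dots,J$,
> $$q_k=\frac{W_{k-1}v_{k-1}+w_kz_{k-1}}{W_k},\quad z_k=y_r-\frac{\gamma}{1+W_k}\sum_{j\le k}w_j\,g^{[J]}(q_j),\quad v_k=\frac{W_{k-1}v_{k-1}+w_kz_k}{W_k}.$$
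> 3. Communicate and set $X_r=\mathbb E_m[v_J^m]$ and $Z_r=Z_{r-1}-a_r\,\mathbb E_m\big[\sum_kw_k\,g^{[MJR]}(q_k^m)\big]$.
>
> Output $X_R$.

Both clipping levels use the same samples. Each worker sends two vectors per round, as in *Local* SGDM.

### 3.1 Assumptions

We use the assumptions of Cheng and Glasgow's convex theorem, but allow any $\alpha>1$.

**Assumption 1 (Minimizer).** The function $f$ is twice continuously differentiable and has a minimizer $x_*$ with $\|x_0-x_*\|\le D$. Let $f_*=f(x_*)$ and $\Omega=\{x:\|x-x_*\|\le\sqrt3D\}$.

**Assumption 2 (Convexity and smoothness).** On $\Omega$, $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|^2\le2L(f-f_*)$.

**Assumption 3 (Noise).** For $x\in\Omega$, the oracle is unbiased and $\mathbb E|\partial_iF(x;\xi)-\partial_if(x)|^\alpha\le\sigma_i^\alpha$ for each $i$. Let $\boldsymbol\sigma=(\sigma_i)_i$ and $\sigma=\|\boldsymbol\sigma\|$.

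An *instance* is a problem satisfying these assumptions. Algorithms may know $L,D,\alpha,\boldsymbol\sigma$.

**Remark 1 (Norm moments).** Theorems 1, 3 and 4 also hold if the moment bound is replaced by $\mathbb E\|\nabla F-\nabla f\|^\alpha\le\sigma^\alpha$. Our hard instances satisfy both conditions. Appendix A gives the required change to the estimator.

## 4 Main Results

### 4.1 Local SGDM

**Theorem 1 (Lower bound).** Fix $\bar\beta<1$. For any $\alpha>1$, $K\ge2$, $R\ge1$ and $L,D,\sigma>0$, there is a one-dimensional instance with the following property. Run *Local* SGDM with any $M\ge1$, $\eta\ge0$, $\beta_1\in[0,\bar\beta]$ and admissible $\psi$. Let $\hat x=\sum_{t=0}^T\pi_t\bar z_t$, where $\pi$ is a deterministic probability vector with $\sum_tt\pi_t\ge3$. Then with probability at least $1/4$,
$$f(\hat x)-f_*\ge c(\bar\beta)\min\Big\{LD^2,\ \frac{\varepsilon_1}{\log(2T)}\Big\}.$$

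The output in (1.1) is covered once $T\ge7$. The objective is a multiple of $e^{x/D}-x/D$, with additive noise. It is globally convex and satisfies the usual generalized smoothness condition $f''\le L+|f'|/D$.

For the upper bound, let $\tilde\sigma=\|\boldsymbol\sigma\|_{2\alpha}d^{\frac12-\frac1{2\alpha}}\ge\sigma$. The bound (1.1) assumes $\tilde\sigma=\mathcal O(\sigma)$.

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold with $\alpha\ge2$. Put $\rho=2\tilde\sigma T^{1/\alpha}/\sqrt d$ and assume $\rho\ge2\max_\Omega\|\nabla f\|_\infty$. With $\beta_1=0$, threshold $\rho$ and a suitable $\eta$, the output $\hat x=\frac1T\sum_{t<T}\bar z_t$ satisfies, with probability at least $1-\delta$,
$$f(\hat x)-f_*\le C\ell\Big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{L^{1/3}\tilde\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}+\frac{\tilde\sigma D}{(KR)^{1-1/\alpha}}\Big).$$

The full version of (1.1) also requires the threshold to dominate the gradient. For $\alpha=4$, Theorem 2 improves the clipping term from $T^{-6/11}$ to $T^{-3/4}$.

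The new term is not absorbed by the others for any finite $\alpha$. It dominates, for example, when $LD^2=\varepsilon_1$, $R\gg T^{1-2/\alpha}$ and $M$ is large.

At $\alpha=2$, Theorem 1 gives $\sigma D/\sqrt{KR}$ up to a logarithm. So the linear speedup of *Local* SGD under global smoothness is lost under generalized smoothness, already with two local steps.

### 4.2 General Algorithms

**Theorem 3 (Lower bound).** Let $\alpha>1$, $d\ge C(KR)^3\log(2MKR)$ and $\sigma_i=\sigma/\sqrt d$. For every distributed algorithm there is an instance, globally convex and $L$-smooth, on which its output satisfies
$$f(\hat x)-f_*\ge\frac{c\,\mathcal E}{\log^2(8MR)}$$
with probability at least $3/4$. For a minibatch algorithm, the same holds with right-hand side $cLD^2/R^2$.

**Theorem 4 (Upper bound).** Let Assumptions 1–3 hold with $1<\alpha\le2$, and let $K\ge2\ell+2$. With a suitable $\gamma$ and probability at least $1-\delta$, Algorithm 1 yields
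$$f(X_R)-f_*\le C\ell^2\Big(\frac{LD^2}{K^2R^2}+\varepsilon_M+\frac{\sigma D}{K^{1-1/\alpha}\sqrt R}\Big).\tag{4.1}$$
A minibatch version yields $C\ell^2(LD^2/R^2+\varepsilon_M)$. Choosing among these two methods and the output $x_0$ according to their bounds gives error at most $C\ell^2\mathcal E$.

The first term of (4.1) is the noiseless rate for $KR$ sequential steps. The second is the statistical rate for all $MKR$ samples. The third equals $\varepsilon_1/R^{1/\alpha-1/2}$, so it is below the single-worker rate when $\alpha<2$. The theorem is dimension-free and does not need $\tilde\sigma=\mathcal O(\sigma)$. Substituting into the theorems gives the following.

**Corollary 5.** Fix $1<\alpha<2$ and let $K\ge2\ell+2$.

1. Suppose $LD^2/R^2=\varepsilon_1$, $K\ge R^{1/4}$ and $M\ge R^{\frac{2-\alpha}{2(\alpha-1)}}$. Every minibatch algorithm, every single-worker algorithm, and *Local* SGDM as in Theorem 1 have worst-case error $\tilde\Omega(\varepsilon_1)$. Algorithm 1 has error $\tilde{\mathcal O}(\varepsilon_1/R^{1/\alpha-1/2})$.
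2. Fix $M$ and $T$ with $LD^2/T^2\le\varepsilon_M\le LD^2$. Up to logarithmic factors, the number of rounds necessary and sufficient for error $\varepsilon_M$ is
$$\min\Big\{\sqrt{LD^2/\varepsilon_M},\ \ M^{\frac{2(\alpha-1)}{2-\alpha}}\Big\}.$$

For example, at $\alpha=4/3$, about $M$ rounds give the full statistical benefit of $M$ workers, however long the run is.

## 5 Proof Sketch

**Why one threshold fails.** Suppose that rare spikes push the iterate to the right, and all other gradients push it slightly to the left. The two effects nearly balance. If spikes are heavily clipped, the balance is lost. Otherwise, a spike throws its worker into a region of large curvature, and the next local step undoes it before any averaging occurs. Avoiding both outcomes requires a learning rate too small to make progress.

**Why two thresholds suffice.** Let $\sigma_K=\sigma K^{1/\alpha-1}$. At the low level, a worker's average gradient in a round has bias and fluctuation of order $\sigma_K$. A standard analysis would lose $\sigma_KD$ to this bias.

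However, the true tangent planes at the worker's query points lie below $f$, however those points were chosen. Let $\phi$ be their weighted average. We show that
$$f(v_J)\le\phi(y_r)-\frac\gamma{16}\|\nabla\phi\|^2+\tilde{\mathcal O}(\gamma\sigma_K^2).$$
The growing regularizer $1+W_k$ supplies the negative term that makes the error quadratic in $\sigma_K$. The server then needs only the average of the slopes $\nabla\phi$, which it estimates from all workers at the high level. Apart from that estimation error, acceleration gives $D^2/(\gamma R^2)+\gamma R\sigma_K^2$. The minimum over $\gamma$ is of order $\sigma_KD/\sqrt R$.

**Why this is optimal.** An oracle can return $K\nabla f$ with probability $1/K$ and zero otherwise, provided $\|\nabla f\|\lesssim\sigma_K$. Only $\tilde{\mathcal O}(R)$ informative answers can then be obtained in sequence. Parallel queries do not help on the hard function.

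## 6 Conclusion

We determined the clipping term of *Local* SGDM and the minimax rate for $1<\alpha\le2$. Infinite variance creates a regime in which an optimal method must use both parallelism and local steps.

We do not claim that Theorem 3 is tight for $\alpha>2$. Theorem 1 covers *Local* Adam only at $\beta_2=1$, the case in which Cheng and Glasgow bound function values. Natural next steps are to extend it to $\beta_2<1$ and to attain (1.2) without knowing $\alpha$ or $\boldsymbol\sigma$.

## A Technical Lemmas

If $Y_1,\dots,Y_n\in[0,Y]$ are adapted with conditional means at most $\mu$, then
$$\mathbb P\Big(\sum_iY_i>2n\mu+\ell Y\Big)\le e^{-\ell}.\tag{A.1}$$
This follows from Markov's inequality for $\exp(\sum_iY_i/Y)$, since $e^y\le1+2y$ on $[0,1]$.

**Lemma A.1 (Concentration).** Let $e_1,\dots,e_n$ be adapted vectors with $\|e_i\|\le B$, $\|\mathbb E_{i-1}e_i\|\le b$ and $\mathbb E_{i-1}\|e_i\|^2\le V$. Let $h_i$ be predictable vectors. Define the *envelope* $\nu$ as the least number such that, for all $k\le n$,
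$$\sum_{i\le k}\|e_i\|^2\le\nu^2,\qquad\Big\|\sum_{i\le k}e_i\Big\|\le\nu,\qquad\Big|\sum_{i\le k}\langle e_i,h_i\rangle\Big|\le\nu\max_{i\le k}\|h_i\|.$$
Then $\mathbb E\nu^2\le C(nV+n^2b^2)$. Moreover, $\nu\le C\ell(B+\sqrt{nV}+nb)$ with probability at least $1-5e^{-\ell}$.

*Proof.* We normalize by the running maximum, as in Ivgi et al. (2023). Put $H_i=\max_{j\le i}\|h_j\|$ and
$$S=\max_k\Big|\sum_{i\le k}\langle e_i,h_i/H_i\rangle\Big|,$$
with $0/0=0$. Since $H_i$ is nondecreasing, summation by parts gives $|\sum_{i\le k}\langle e_i,h_i\rangle|\le2SH_k$.

Define $S'$ in the same way with $h_i'=\sum_{j<i}e_j$. Let $Q=\sum_i\|e_i\|^2$ and $P=\max_k\|\sum_{i\le k}e_i\|$. Expanding the square gives $P^2\le Q+4S'P$. Hence $\nu\le2S+4S'+\sqrt Q$.

The sums defining $S$ and $S'$ each consist of a drift of size at most $nb$ and a martingale. The martingale has increments at most $2B$ and total conditional variance at most $nV$. Doob's inequality and $\mathbb EQ\le nV$ give the moment bound. By Freedman's maximal inequality, each martingale stays below $C(\sqrt{\ell nV}+\ell B)$ in absolute value with probability at least $1-2e^{-\ell}$. Applying (A.1) to $Q$ finishes the proof. ∎

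**Lemma A.2 (Extension).** Under Assumptions 1 and 2, there is a convex, $CL$-smooth function on $\mathbb R^d$ that agrees with $f$ on $\Omega'=\{x:\|x-x_*\|\le1.5D\}$.

*Proof.* Write $r=\|x-x_*\|$. Let $\chi$ be a fixed smooth function of $r/D$ that equals $1$ for $r\le1.6D$ and $0$ for $r\ge1.7D$. On $\Omega$ we have $f-f_*\le CLD^2$ and $\|\nabla f\|\le CLD$. So the Hessian of $\chi\cdot(f-f_*)$ has norm at most $C_1L$ everywhere, for an absolute constant $C_1$. Take
$$f_*+\chi\cdot(f-f_*)+8C_1L(r-1.5D)_+^2 .$$
All terms have nonnegative Hessian for $r<1.6D$. For $r\ge1.6D$, the last term has Hessian at least $C_1LI$. ∎

**Lemma A.3 (Estimator).** Let $1<\alpha\le2$ and let Assumption 3 hold at $x$. Then $\|\hat\mu-\nabla f(x)\|>22\sigma$ with probability at most $e^{-\ell}$. If $\hat\mu$ is replaced by $\nabla f(x)$ on that event, the error $e=g^{[n]}(x)-\nabla f(x)$ satisfies
$$\|e\|\le B_n,\qquad\|\mathbb Ee\|\le B_n/n,\qquad\mathbb E\|e\|^2\le B_n^2/n,\qquad\text{where }B_n=81\sigma n^{1/\alpha}.$$

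*Proof.* Coordinates with $\sigma_i=0$ are exact, so suppose $\sigma_i>0$. If $|\hat\mu_i-\partial_if|>s\sigma_i$, then at least $\ell+1$ samples deviate by more than $s\sigma_i$. This has probability at most $4^\ell s^{-\ell-1}$. Integrating,
$$\mathbb E|\hat\mu_i-\partial_if|^\ell\le(1+\ell4^\ell)\sigma_i^\ell\le(8\sigma_i)^\ell.$$
Minkowski's inequality in $L^{\ell/2}$ gives $\mathbb E\|\hat\mu-\nabla f\|^\ell\le(8\sigma)^\ell$. Markov's inequality proves the first claim.

The replacement preserves these moment bounds, so $\mathbb E|g_i-\hat\mu_i|^\alpha\le81\sigma_i^\alpha$. With $\rho_i=n^{1/\alpha}\sigma_i$,
$$|\mathbb Ee_i|\le\mathbb E(|g_i-\hat\mu_i|-\rho_i)_+\le81\sigma_i^\alpha\rho_i^{1-\alpha},\qquad \mathbb Ee_i^2\le128\sigma_i^2+162\sigma_i^\alpha\rho_i^{2-\alpha}.$$
Also $\|e\|\le22\sigma+n^{1/\alpha}\sigma$. Combining the coordinates gives the three bounds. ∎

Under a norm moment bound, take $\hat\mu$ to be the sample that is the center of the smallest ball containing $\ell+1$ samples. With probability at least $1-e^{-\ell}$, at least $\ell+1$ samples lie within $11\sigma$ of $\nabla f(x)$, and then $\|\hat\mu-\nabla f(x)\|\le33\sigma$. Clip $g-\hat\mu$ in norm at $n^{1/\alpha}\sigma$. The same computation gives Lemma A.3 with larger constants.

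## B Proofs for Local SGDM

### B.1 Proof of Theorem 1

**The instance.** Let $p=c_0/(T\log(2T))$, $\theta=20pT$ and $w=\log(200/p)$. Choose $c_0=c_0(\bar\beta)$ so small that, for all $T\ge K\ge2$,
$$\theta w\le(1-\bar\beta)/100,\qquad(K+2)p\le0.01 .$$
Put $b=\min\{LD,\sigma p^{1-1/\alpha}/2\}$ and $x_0=-D$. For $\xi\sim\mathrm{Bernoulli}(p)$, define
$$f(x)=\frac{bD}{100}\Big(e^{x/D}-\frac xD\Big),\qquad F(x;\xi)=f(x)+b\Big(1-\frac\xi p\Big)x .$$
Here $x_*=0$. On $\Omega$ we have $f''\le L$, and hence $f'(x)^2=2\int_0^xf'f''\le2L(f(x)-f_*)$. The noise has $\alpha$-th moment at most $2b^\alpha p^{1-\alpha}\le\sigma^\alpha$.

Since $f(x)-f_*\ge bD/1000$ for $x\le-D/2$, it suffices to show $\mathbb P(\hat x\le-D/2)\ge1/4$. Rescale so that $D=1$.

Call a step with $\xi=1$ a *spike*, and let $S=b/p$. Every stochastic gradient is at least $-S$. It is at least $0.99b$ without a spike, and at least $S$ whenever $x\ge w$. Set
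$$a=\eta\psi(S),\qquad a'=\frac{\eta\psi(0.99b)}{0.99p}.$$
Admissibility gives $a'\ge a$ and $\eta\psi(S/2)\ge a/2$. By (3.1), the increment of a worker's $z$ is:

- at most $a$ in every step;
- at most $-0.99pa'$ in a step without a spike;
- at most $-a$ in a step taken from $x\ge w$.

Let $n_t$ be the number of spikes before time $t$, divided by $M$. The event $E=\{n_T\le\theta\}$ has probability at least $0.95$. On $E$, the average $\bar z$ rises by at most $\theta a$ over any time interval. If $\theta a\le1/2$, this already proves the theorem. Assume therefore that $\theta a>1/2$.

**Claim.** There are random variables $Y_t\ge0$ with $\mathbb EY_t\le p(t+1)/2+0.01pt$ such that, on $E$,
$$\bar z_t\le-1+a'(Y_t-0.99pt)\qquad\text{for all }t\le T.\tag{B.1}$$

Given the claim, let $\bar t=\sum_tt\pi_t\ge3$. Then $\mathbb E\sum_t\pi_tY_t\le0.68p\bar t$. By Markov's inequality, $\sum_t\pi_tY_t\le0.99p\bar t$ with probability at least $0.3$. Intersecting with $E$ gives $\hat x\le-1$ with probability at least $1/4$. It remains to prove the claim.

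**Case $a'\ge2a$.** We have $\bar z_t\le-1+an_t-0.99pa'(t-n_t)$. So $Y_t=(\frac12+p)n_t$ works.

**Case $a'<2a$.** Put $\Lambda=(1-\beta_1)a/4$. Then $\Lambda\ge25w\theta a$, so $\Lambda\ge12w$ and $\theta a\le\Lambda/25$.

Let $(x_t^\circ,z_t^\circ)$ be the state of a hypothetical worker that has had no spike since the last synchronization. Let $g_t^\circ$ be its spike-free gradient. Let $t_1$ be the first time at which $\min\{\bar z_t,z^\circ_t\}<-\Lambda$, with $t_1=\infty$ if there is none. For $t<t_1$, we have $x_t^\circ\ge-\Lambda$, since it is a convex combination of values of $\bar z$ and $z^\circ$ up to time $t$. On $E$, we also have $z_t^\circ\le\theta a$.

Suppose a worker's first spike of a round occurs at step $s$. Suppose also that $s$ is not the last step of that round and that $s+1<t_1$. Then
$$\eta\psi(g_s^\circ)=z_s^\circ-z_{s+1}^\circ\le\theta a+\Lambda<a/2,$$
so $g_s^\circ<S/2$. The worker's gradient $g_s^\circ-S$ is therefore below $-S/2$, and its $z$ rises by at least $a/2$. By (3.1), its next query point is at least
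$$-\Lambda+(1-\beta_1)a/2=\Lambda\ge w.$$
Hence steps $s$ and $s+1$ together do not increase its $z$.

Let $U_t$ count the spikes before time $t$ that occur at step $t-1$, or at the last step of a round, or after another spike of the same worker in the same round, divided by $M$. For $t\le t_1$, all other spikes are cancelled as above, so
$$\bar z_t\le-1+aU_t-0.99pa'(t-2n_t).$$
This gives (B.1) for $t\le t_1$, with $Y_t=U_t+2pn_t$. Since $K\ge2$, the estimate $\mathbb EY_t\le p\lceil t/K\rceil+(K+2)p^2t$ gives the required mean.

At time $t_1$, either $\bar z<-\Lambda$, or at least half of the workers have had no spike and sit at $z^\circ<-\Lambda$. Every other worker has $z$ at most $\theta a$ plus $a$ times its number of spikes in that round. In both cases $\bar z_{t_1}\le-\Lambda/2+2\theta a$. For $t\ge t_1$, it follows that
$$\bar z_t\le-\Lambda/2+3\theta a\le-1-\theta a/10\le-1-pa'T .$$
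So (B.1) holds for these $t$ as well. ∎

### B.2 Proof of Theorem 2

Replace $f$ by the extension from Lemma A.2, and enlarge $L$ by a constant factor. Outside $\Omega'$, replace the clipped stochastic gradient by the exact gradient. We show that this run stays in $\Omega'$ with high probability, in which case it equals the original run. Note that $z=x$ because $\beta_1=0$.

Let $B=\tilde\sigma T^{1/\alpha}$, and let $e_t^m$ be the error of the clipped gradient. On $\Omega'$ we have $|\partial_if|\le\rho/2$. So clipping does not increase the error in any coordinate, and its bias in coordinate $i$ is at most $\sigma_i^\alpha(\rho/2)^{1-\alpha}$. Conditionally on the past,
$$\|e_t^m\|\le3B,\qquad\|\mathbb Ee_t^m\|\le B/T,\qquad\mathbb E\|e_t^m\|^2\le\sigma^2.$$
Since $\alpha\ge2$, we also have $B^2\le T\tilde\sigma^2$.

**Contraction.** Take $\eta\le1/(8L)$. In round $r$, let $d_t$ be the difference between worker $m$ and noiseless gradient descent started from the last average. Gradient steps are nonexpansive, so $d_{t+1}=h_t-\eta e_t^m$ for a predictable $h_t$ with $\|h_t\|\le\|d_t\|$.

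Let $\nu_{r,m}$ be the envelope of $(e_t^m,h_t)$ in this round. Expanding squares gives
$$\max_t\|d_t\|^2\le2\eta\nu_{r,m}\max_t\|d_t\|+\eta^2\nu_{r,m}^2,$$
so $\|d_t\|\le3\eta\nu_{r,m}$.

By Lemma A.1, $\nu_{r,m}^2$ has conditional mean at most $CK\tilde\sigma^2$. Also $\nu_{r,m}\le\bar\nu:=C\ell(B+\sigma\sqrt K)$, except with probability $5e^{-\ell}$. For each worker, apply (A.1) to $\min\{\nu_{r,m},\bar\nu\}^2$ over the rounds. With $\Xi_t=\mathbb E_m\|x_t^m-\bar x_t\|^2$, we obtain
$$\sum_{t<T}\Xi_t\le C\ell^3\eta^2KT\tilde\sigma^2,\qquad\|x_t^m-\bar x_t\|\le6\eta\bar\nu .$$

**Descent.** Let $\bar g_t=\mathbb E_m\nabla f(x_t^m)$. Convexity and smoothness give
$$\langle\bar g_t,\bar x_t-x_*\rangle\ge f(\bar x_t)-f_*-\tfrac L2\Xi_t,\qquad\|\bar g_t\|^2\le4L(f(\bar x_t)-f_*)+2L^2\Xi_t .$$
Therefore
$$\|\bar x_{t+1}-x_*\|^2\le\|\bar x_t-x_*\|^2-\eta(f(\bar x_t)-f_*)+2\eta L\Xi_t-2\eta\langle\bar e_t,\bar x_t-x_*\rangle+2\eta^2\|\bar e_t\|^2 .$$
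The conditional second moment of $\bar e_t$ is at most $\sigma^2/M+B^2/T^2$. By Lemma A.1, the envelope of $(\bar e_t,\bar x_t-x_*)$ is at most $\nu'=C\ell(B+\sigma\sqrt{T/M})$. The total failure probability is at most $(5MR+M+5)e^{-\ell}\le\delta$.

Choose
$$\eta=c\min\Big\{\frac1L,\ \frac D{\nu'+\bar\nu},\ \frac1\ell\Big(\frac{D^2}{LKT\tilde\sigma^2}\Big)^{1/3}\Big\}.$$
Let $H=\max_t\|\bar x_t-x_*\|$. For small $c$, summation gives
$$\|\bar x_t-x_*\|^2+\eta\sum_{s<t}(f(\bar x_s)-f_*)\le1.01D^2+0.01DH\qquad(t\le T).$$
Thus $H\le1.1D$, all queries lie in $\Omega'$, and $f(\hat x)-f_*\le2D^2/(\eta T)$.

This is the claimed bound plus a term $C\ell u$, where $u=\sigma D/(\sqrt KR)$. The third term of the theorem is at least $(LD^2)^{1/3}u^{2/3}$. If $u\le LD^2$, it absorbs $u$. Otherwise it exceeds $LD^2$, and $\eta=0$ suffices. ∎

## C Proof of Theorem 3

**The instance.** Let $x_0=0$. Fix $p\in(0,1]$ and an integer $1\le N\le KR+1$. Put $\Delta=D/(40N^{3/2})$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and set
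$$s_0=-8N\Delta,\qquad s_j(x)=\langle u_j,x\rangle-3j\Delta\quad(1\le j\le N),\qquad s_{N+1}(x)=2\sqrt{\|x\|^2+D^2}-8D.$$
Let $h(s)=\mathbb E\max_j(s_j+\Delta\zeta_j)$, where the $\zeta_j$ are independent, with a smooth density supported on $[0,1]$ and bounded by $2$. For $\xi\sim\mathrm{Bernoulli}(p)$, define
$$f(x)=G\,h(s(x)),\qquad F(x;\xi)=\frac\xi pf(x),\qquad G=\min\Big\{\frac{L\Delta}{23},\ \frac{\sigma p^{1-1/\alpha}}4\Big\}.$$
If $p=1$ there is no noise, and we take $G=L\Delta/23$ instead.

**The assumptions hold.** The function $h$ is smooth, convex and nondecreasing, and $\partial_jh$ is the probability that index $j$ attains the maximum. Its Hessian has zero row sums, nonpositive off-diagonal entries, and diagonal entries at most $2/\Delta$. Hence $\|\nabla^2h\|\le4/\Delta$. An index is *inactive* if its $s_j$ lies more than $\Delta$ below another one. Deleting inactive indices does not change $h$ nearby.

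Let $\mathcal U$ be the event that $|\langle u_i,u_j\rangle|\le1/(2N)$ for all $i\ne j$. On $\mathcal U$, the Jacobian of $s$ has squared norm at most $3/2+4$. So $f$ is convex and $\|\nabla^2f\|\le G(22/\Delta+2/D)\le L$.

On $\mathcal U$, the point $x_*=-\frac D{2\sqrt N}\sum_ju_j$ has norm at most $D$ and satisfies $\langle u_j,x_*\rangle\le-10N\Delta$. Every index except $0$ is inactive there. Hence $x_*$ is a minimizer and $f_*\le-G(8N-1)\Delta$.

Everywhere we have $\|\nabla f\|\le2G$. On $\{\|x\|\le3D\}\supset\Omega$, index $N+1$ is inactive, so $|\partial_if|\le G/\sqrt d$. Since $\mathbb E|\xi/p-1|^\alpha\le2p^{1-\alpha}$, both Assumption 3 and the norm moment bound hold.

**Limited depth forces error.** Condition on the algorithm's randomness and on all the $\xi$'s. Calls with $\xi=0$ return zero. Suppose the other calls can be assigned levels in $\{1,\dots,N-1\}$, independently of the $u_j$, so that each query point depends only on answers of lower level. Give the output level $N$.

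Let $f_j$ be $f$ with indices $j+1,\dots,N$ deleted. Consider a simulated run that answers calls of level $j$ using $f_j$. In this run, a point $x$ of level $j$ is independent of $u_j,\dots,u_N$. Call such a point *good* if
$$\|x\|\ge9D\qquad\text{or}\qquad|\langle u_i,x\rangle|<\Delta\ \text{ for all }j\le i\le N.$$
For $\|x\|<9D$, Hoeffding's inequality bounds the probability that a given inequality fails by $2\exp(-d\Delta^2/(162D^2))$. A given inequality in $\mathcal U$ fails with probability at most $2e^{-d/(8N^2)}$. By the choice of $d$, with probability at least $7/8$, the event $\mathcal U$ holds and all these points are good.

At a good point of level $j$, the indices $j+1,\dots,N$ are inactive. They are dominated by index $N+1$ in the first case and by index $j$ in the second. By induction on the level, the simulated run equals the real one. The output is good, so $f(\hat x)\ge-G(3N+1)\Delta$. Therefore
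$$f(\hat x)-f_*\ge3GN\Delta\ge c\min\Big\{\frac{LD^2}{N^2},\ \frac{\sigma Dp^{1-1/\alpha}}{\sqrt N}\Big\},\tag{C.1}$$
where the second term is absent if $p=1$.

If the levels exist with probability at least $7/8$, then $\mathcal U$ and (C.1) hold together with probability at least $3/4$. By averaging, some fixed $(u_j)\in\mathcal U$ gives (C.1) with probability at least $3/4$.

**Choice of $p$.** Suppose each worker has at most $\kappa$ calls with $\xi=1$ in each round. Give its $i$-th such call in round $r$ the level $(r-1)\kappa+i$. We may then take $N=R\kappa+1$. We use three choices.

- Take $p=1$ and $\kappa=K$. This gives the first term of $\mathcal E$.
- Take $p=1/(8MKR)$ and $\kappa=0$, which is valid with probability at least $7/8$. This gives the second term.
- Take $p=1/K$ and $\kappa=\min\{K,\lceil\log_2(8MR)\rceil\}$. Since $\mathbb P(\mathrm{Bin}(K,1/K)>\kappa)\le1/(\kappa+1)!\le2^{-\kappa}$, this is valid with probability at least $7/8$. It gives the third term divided by $C\log^2(8MR)$.

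The largest of the three bounds proves the first statement. For a minibatch algorithm, take $p=1$ and use the round as the level, so that $N=R+1$. ∎

## D Proof of Theorem 4

### D.1 Preliminaries

Replace $f$ by the extension from Lemma A.2, enlarge $L$ by a constant factor, and use exact gradients outside $\Omega'$. Replace inaccurate medians as in Lemma A.3. This run equals the original one if no median is replaced and all queries lie in $\Omega'$.

Put $n=MJR$. Let $e_k$ and $e_k'$ be the errors of $g^{[J]}(q_k)$ and $g^{[n]}(q_k)$. We apply Lemmas A.1 and A.3 in two ways, using $w_k\le2/J$.

First, for each worker and round, the envelope of $(w_ke_k,\ z_{k-1}-y_r)_{k\le J}$ is at most
$$\nu:=C\ell\sigma J^{1/\alpha-1}.$$

Second, order the $n$ vectors $a_rw_ke'_k/M$ by round, then worker, then step. Each query point depends only on earlier samples in this order, so Lemma A.1 applies. Use it once with $h_i=Z_{r-1}-x_*$, and once with $h_i$ equal to the sum of the preceding vectors of the same round. Both envelopes are at most
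$$\nu':=C\ell\gamma R^2\sigma n^{1/\alpha-1}.$$
Let $\bar e_r=\mathbb E_m\sum_kw_ke'_k$ and $H=\max_{0\le r\le R}\|Z_r-x_*\|$. Partial sums within a round have norm at most $2\nu'$. Hence, for all $r\le R$,
$$\Big|\sum_{i\le r}a_i\langle\bar e_i,Z_{i-1}-x_*\rangle\Big|\le\nu'H,\qquad\sum_{i\le r}a_i^2\|\bar e_i\|^2\le5\nu'^2.\tag{D.1}$$

All these bounds hold, and no median is replaced, except with probability $(n+5MR+10)e^{-\ell}\le\delta$. The rest of the proof is deterministic. Choose
$$\gamma=c\min\Big\{\frac{J^2}L,\ \frac{DJ^{1-1/\alpha}}{\ell\sigma R^{3/2}},\ \frac{Dn^{1-1/\alpha}}{\ell\sigma R^2}\Big\},$$
with $c$ so small that $\gamma\le J^2/(8L)$, $\gamma R^{3/2}\nu\le D/100$ and $\nu'\le D/100$.

### D.2 Local Descent

**Lemma D.1.** Fix a worker and a round, and write $y=y_r$. Let
$$\phi_k(u)=f(q_k)+\langle\nabla f(q_k),u-q_k\rangle,\qquad\phi=\sum_kw_k\phi_k,\qquad G=\nabla\phi.$$
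Then
$$f(v_J)\le\phi(y)-\frac\gamma{16}\|G\|^2+84\gamma\nu^2,\qquad\max_k\|z_k-x_*\|\le\|y-x_*\|+3\gamma\nu.$$

*Proof.* Translate so that $y=0$, and let $P=\max_k\|z_k\|$. The point $z_k$ minimizes
$$\Psi_k(u)=\sum_{j\le k}w_j\big(\phi_j(u)+\langle e_j,u\rangle\big)+\frac{1+W_k}{2\gamma}\|u\|^2 .$$
Strong convexity of $\Psi_{k-1}$ gives
$$\Psi_k(z_k)\ge\Psi_{k-1}(z_{k-1})+\frac{\|z_k-z_{k-1}\|^2}{2\gamma}+w_k\phi_k(z_k)+w_k\langle e_k,z_k\rangle+\frac{w_k}{2\gamma}\|z_k\|^2 .$$
We have $v_k-q_k=\frac{w_k}{W_k}(z_k-z_{k-1})$ and $w_k^2/W_k\le4/J^2$. Smoothness, convexity and $\gamma\le J^2/(8L)$ therefore give
$$W_kf(v_k)\le W_{k-1}f(v_{k-1})+w_k\phi_k(z_k)+\frac{\|z_k-z_{k-1}\|^2}{4\gamma}.$$
Subtract these inequalities and use
$$-w_k\langle e_k,z_k-z_{k-1}\rangle\le\frac{\|z_k-z_{k-1}\|^2}{4\gamma}+\gamma w_k^2\|e_k\|^2.$$
Summing and applying the envelope bounds, we obtain
$$W_kf(v_k)+\frac1{2\gamma}\sum_{j\le k}w_j\|z_j\|^2\le\Psi_k(z_k)+\gamma\nu^2+\nu P.\tag{D.2}$$

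For any $u$,
$$\Psi_k(z_k)+\frac{1+W_k}{2\gamma}\|z_k-u\|^2=\Psi_k(u)\le W_kf(u)+\nu\|u\|+\frac{1+W_k}{2\gamma}\|u\|^2.$$
Together with (D.2), this gives
$$\frac{1+W_k}{2\gamma}\big(\|z_k-u\|^2-\|u\|^2\big)\le W_k\big(f(u)-f(v_k)\big)+\nu\|u\|+\gamma\nu^2+\nu P.\tag{D.3}$$
Take $u=x_*$ and let $Q=\max_k\|z_k-x_*\|$. Using $P\le Q+\|x_*\|$, we get $(Q-\gamma\nu)^2\le(\|x_*\|+2\gamma\nu)^2$. This proves the second claim.

For the first claim, note that $v_J=\sum_jw_jz_j$ and
$$\Psi_J(z_J)=\phi(0)-\frac\gamma4\Big\|G+\sum_jw_je_j\Big\|^2\le\phi(0)-\frac\gamma8\|G\|^2+\frac\gamma4\nu^2 .$$
By (D.2) and Jensen's inequality,
$$f(v_J)\le\phi(0)-\frac\gamma8\|G\|^2-\frac{\|v_J\|^2}{2\gamma}+2\gamma\nu^2+\nu P.\tag{D.4}$$

It remains to bound $P$. Since $f(v_k)\ge\phi(v_k)\ge\phi(0)-\|G\|P$, inequality (D.4) implies
$$f(v_J)-f(v_k)\le\|G\|P+2\gamma\nu^2+\nu P.$$
Taking $u=v_J$ in (D.3) now gives
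$$\|z_k-v_J\|^2\le\|v_J\|^2+2\gamma\big(\|G\|P+3\nu P+3\gamma\nu^2\big).$$
Hence $P^2\le4\|v_J\|^2+4\gamma(\|G\|+3\nu)P+12\gamma^2\nu^2$, and so
$$P\le2\|v_J\|+4\gamma\|G\|+16\gamma\nu.$$
By Young's inequality,
$$\nu P\le\frac{\|v_J\|^2}{2\gamma}+\frac\gamma{16}\|G\|^2+82\gamma\nu^2 .$$
Substituting into (D.4) completes the proof. ∎

### D.3 Server Descent

Let $\bar\phi_r\le f$ be the average of the workers' affine functions in round $r$, and let $G_r$ be its slope. By Lemma D.1 and Jensen's inequality,
$$f(X_r)\le\bar\phi_r(y_r)-\frac\gamma{16}\|G_r\|^2+84\gamma\nu^2 .$$
The definition of $y_r$ gives
$$A_r\bar\phi_r(y_r)\le A_{r-1}f(X_{r-1})+a_rf_*+a_r\langle G_r,Z_{r-1}-x_*\rangle .$$
Since $Z_r=Z_{r-1}-a_r(G_r+\bar e_r)$,
$$\tfrac12\|Z_r-x_*\|^2\le\tfrac12\|Z_{r-1}-x_*\|^2-a_r\langle G_r+\bar e_r,Z_{r-1}-x_*\rangle+a_r^2\|G_r\|^2+a_r^2\|\bar e_r\|^2 .$$
Now $A_r=\gamma r(r+1)/64$, so $a_r^2\le\gamma A_r/16$. Multiply the first inequality by $A_r$ and add the other two. The terms containing $G_r$ have a nonpositive sum. Summing over rounds and using (D.1),
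$$\begin{aligned}A_r(f(X_r)-f_*)+\tfrac12\|Z_r-x_*\|^2&\le\tfrac12D^2+3\gamma^2R^3\nu^2+\nu'H+5\nu'^2\\&\le0.51D^2+0.01DH .\end{aligned}$$
It follows that $H\le1.1D$ and
$$f(X_R)-f_*\le\frac{64D^2}{\gamma R^2}\le C\Big(\frac{LD^2}{J^2R^2}+\frac{\ell\sigma D}{J^{1-1/\alpha}\sqrt R}+\frac{\ell\sigma D}{(MJR)^{1-1/\alpha}}\Big).\tag{D.5}$$

Each $q_k$ and $v_k$ is a convex combination of the worker's $z_j$. By Lemma D.1 and induction on $r$, all queries and all $X_r$ lie within $H+3R\gamma\nu<1.5D$ of $x_*$. The modified run is therefore the original run. Since $J\ge cK/\ell$, inequality (D.5) proves (4.1).

### D.4 The Minibatch Version

Run Algorithm 1 with one virtual worker and one inner step, so that all calls of round $r$ are at $y_r$. Implement each virtual call as the average of $MJ$ real calls. This uses $(2\ell+2)J\le K$ calls per real worker.

For independent centered variables and $1\le\alpha\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_jY_j|^\alpha\le2\sum_j\mathbb E|Y_j|^\alpha$. So the virtual oracle satisfies Assumption 3 with the vector $2(MJ)^{1/\alpha-1}\boldsymbol\sigma$. For norm moments, the same inequality holds after averaging over one-dimensional projections.

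Apply (D.5) to the virtual problem, and use $R^{-1/2}\le R^{1/\alpha-1}$. The error is at most $C\ell^2(LD^2/R^2+\varepsilon_M)$. Finally, $f(x_0)-f_*\le LD^2/2$. The smallest of the three bounds is at most $C\ell^2\mathcal E$. ∎
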